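\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{array,caption,float}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\N}{{\mathbb{N}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\xx}{{\mathcal{X}}}
\newcommand{\hh}{{\mathcal{H}}}
\newcommand{\ff}{{\mathcal{F}}}
\newcommand{\qq}{{\mathcal{Q}}}
\newcommand{\al}{{\alpha}}
\newcommand{\be}{{\beta}}
\newcommand{\ga}{{\gamma}}
\newcommand{\la}{{\lambda}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\hT}{{\widehat{T}}}
\newcommand{\hR}{{\widehat{R}}}
\newcommand{\hE}{{\widehat{E}}}
\newcommand{\hf}{{\widehat{f}}}
\newcommand{\hpsi}{{\widehat{\psi}}}
\newcommand{\hhh}{{\widehat{\hh}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\HS}{{\textnormal{HS}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
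\newcommand{\ra}[1]{\renewcommand{\arraystretch}{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Monte Carlo wavelets: sharp convergence beyond the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo wavelets are Parseval frames built from a reproducing kernel and $N$ random points.
We determine their optimal reconstruction rate as a function of the smoothness of the signal,
the eigenvalue decay of the kernel and its embedding exponent.
The rate has three regimes, and it can be faster than $N^{-1/2}$ by any power of $N$.
Above smoothness $1/2$, a single sample serves all signals at once with no logarithmic loss.
A matching lower bound, logarithms included, holds for every method that uses the kernel and the sampled values.
We also show that the empirical frame operators converge to the continuous ones on smooth signals, uniformly over all scales.
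\end{abstract}

\section{Introduction}

A continuous wavelet frame can be generated by filtering the integral operator $T$ of a reproducing kernel.
Kereta, Vigogna, Naumova, Rosasco and De Vito \cite{MCW} discretize it by replacing $T$ with an average over $N$ random points.
Their main theorem states that a signal in the range of $T^\al$ is reconstructed at the rate $N^{-\be/(2\be+2)}$,
where $\be$ is the minimum of $\al$ and the qualification of the filters.
The analysis is extended to Besov spaces in \cite{DKNRV}.

Reconstruction by Monte Carlo wavelets is a form of noiseless kernel regression,
and for Tikhonov filters better rates are available.
They depend on two exponents $0<q\le p\le1$, defined in \eqref{eq:cap} below:
$q$ measures the eigenvalue decay \cite{CDV}, and $p$ the embedding into bounded functions \cite{FS}.
In this notation, the results of Bach \cite{Bach} and of Long, Peng and Wu \cite{LPW}
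give the rate $N^{-\min\{\al,1/2\}/p}$ up to logarithms.
Moreover, \cite{LPW} shows that smoothness beyond $\al=1/2$ does not help for periodic and dot-product kernels, for which $p=q$.
For the particular signal $\int K_x\,d\rho(x)$, the bounds of \cite{CSRR} give $N^{-(1-q/2)}$, again up to logarithms.

We prove that the optimal rate is $N^{-\ga}$, where
\begin{equation} \label{eq:gamma}
 \ga = \begin{cases}
  \dfrac{\al}{p} & 0<\al\le\frac12 , \\[10pt]
  \dfrac{1}{2p} + \Big(\al-\dfrac12\Big)\dfrac{p-q}{p^2} & \frac12<\al\le\frac{1+p}{2} , \\[10pt]
  \dfrac{1+p-q}{2p} & \al>\frac{1+p}{2} .
 \end{cases}
\end{equation}
Thus, when $q<p$, saturation sets in at $\al=(1+p)/2$, and for every $\al>1/2$ the exponent is larger than that of \cite{Bach,LPW}.
Every bounded kernel admits $p=q=1$, and in all cases $\ga\ge\min\{\al,1/2\}>\be/(2\be+2)$.
The rate is attained by all filters of positive qualification.
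Logarithms occur in exactly two situations, and we show that they are necessary in both:
at $\al=(1+p)/2$ when $q<p<1$, and for $\al\le1/2$ when one sample has to serve all signals.
Optimality is meant in the worst case over kernels and measures with given $p$ and $q$, at fixed confidence.

The usual analysis compares the regularized operator $T$ with its empirical version in all directions, which costs a logarithm.
We compare them only on the range of the sampling fluctuation, made independent by splitting the sample.
On the frequencies that dominate the error when $\al>1/2$, this range behaves as if it had bounded dimension.

Sections \ref{sec:setting} and \ref{sec:frame} fix the assumptions and recall the frames.
Section \ref{sec:consistency} leads to the main result, Theorem \ref{thm:main}.
Section \ref{sec:scales} treats the convergence of the frame operators, and Section \ref{sec:lower} the lower bounds.
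Auxiliary results are proved at the end.

\begin{table}[H]
\caption*{Notation} \vspace{-10pt}
\centering
\small
\ra{1.3}
\begin{tabular}{l l}
symbol & definition \\
\hline
$\|\cdot\|$, $\|\cdot\|_\HS$ & vector or operator norm, Hilbert-Schmidt norm \\
$\|B\|_{(t)}$ & $\|B\|+e^{-t}\|B\|_\HS$ \\
$[Y]_t$ & $(\E\|Y\|^t)^{1/t}$, for a random scalar, vector or operator $Y$ \\
$a\otimes b$ & the operator $f\mapsto\langle f,b\rangle a$ \\
$B\preceq B'$ & $B'-B$ is positive semi-definite \\
$\log_+z$ & $\max\{0,\log z\}$ \\
$X\lesssim Y$ & $X\le CY$, with $C$ depending only on $\al,p,q,A$ and the filters \\
\hline
\end{tabular}
\end{table}

\section{Setting} \label{sec:setting}

As in \cite{MCW}, the domain $\xx$ is locally compact and second countable, $\rho$ is a Borel probability measure with full support,
and $K$ is a bounded continuous positive semi-definite kernel.
We rescale so that $K(x,x)\le1$.
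The reproducing kernel Hilbert space of $K$ is denoted by $\hh$, and $K_x=K(\cdot,x)$.
Given independent samples $x_1,\dots,x_N\sim\rho$, let
$$
 T=\int_\xx K_x\otimes K_x\,d\rho(x), \qquad \hT=\frac1N\sum_{i=1}^N K_{x_i}\otimes K_{x_i} .
$$
The operator $T$ is trace class, and it has an orthonormal basis of eigenvectors $v_i$ with eigenvalues $\la_i\in(0,1]$.
For $s\ge0$ we put
$$
 R_s=(I+sT)^{-1}, \qquad \hR_s=(I+s\hT)^{-1}, \qquad k_s(x)=\langle R_sK_x,K_x\rangle .
$$
Throughout, $0<q\le p\le1$ and $A\ge1$ are such that
\begin{equation} \label{eq:cap}
 \sup_{x\in\xx}k_s(x)\le As^{p-1}, \qquad \int_\xx k_s\,d\rho\le As^{q-1} \qquad \text{for all } s>0 .
\end{equation}
Note that $s\int k_s\,d\rho=\tr\big(T(T+1/s)^{-1}\big)$ is the usual effective dimension.

Condition \eqref{eq:cap} always holds with $p=q=A=1$, so no kernel is excluded.
If $\la_i=O(i^{-b})$ with $b>1$, it holds with $p=1$ and $q=1/b$.
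If in addition $K$ is translation invariant on a torus and $\rho$ is uniform, then $k_s$ is constant and we can take $p=q=1/b$.
Examples for all pairs $(p,q)$ appear in Section \ref{sec:lower}.

\section{Frame construction} \label{sec:frame}

We recall the construction of \cite{MCW}.
Take bounded measurable functions $0\le g_0\le g_1\le\cdots$ on $[0,1]$ with $\la g_j(\la)\to1$ for $\la>0$,
and set $G_j=\sqrt{g_j-g_{j-1}}$, where $g_{-1}=0$.
The wavelets $\psi_{j,x}=G_j(T)K_x$ and the Monte Carlo wavelets $\hpsi_{j,x_i}=G_j(\hT)K_{x_i}$
are Parseval frames of $\hh$ and of $\hhh_N=\spn\{K_{x_i}\}_{i=1}^N$.
Their frame operators at scale $j$ are
$$
 T_j=\int_\xx\psi_{j,x}\otimes\psi_{j,x}\,d\rho(x)=TG_j(T)^2, \qquad
 \hT_j=\frac1N\sum_{i=1}^N\hpsi_{j,x_i}\otimes\hpsi_{j,x_i}=\hT G_j(\hT)^2 .
$$
Writing $r_\tau(\la)=1-\la g_\tau(\la)$ for an integer resolution $\tau\ge1$, we get
\begin{equation} \label{eq:res}
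 I-\sum_{j\le\tau}T_j=r_\tau(T), \qquad I-\sum_{j\le\tau}\hT_j=r_\tau(\hT) .
\end{equation}
The residuals $r_\tau$ take values in $[0,1]$ and decrease with $\tau$.
We assume that the filters have qualification $\overline\nu\in(0,\infty]$,
that is, $\sup_\la\la^\nu r_\tau(\la)\le C_\nu\tau^{-\nu}$ for every finite $\nu\in(0,\overline\nu]$.
Table \ref{tab:g} lists the examples of \cite{MCW}.

\begin{table}[H]
\caption{} \vspace{-10pt}
\label{tab:g}
\centering
\small
\ra{1.3}
\begin{tabular}{l c c}
method & $r_\tau(\la)$ & $\overline\nu$ \\
\hline
Tikhonov, iterated $m\ge1$ times & $(1+\tau\la)^{-m}$ & $m$ \\
Landweber, with step $0<c\le1$ & $(1-c\la)^\tau$ & $\infty$ \\
asymptotic regularization & $e^{-\tau\la}$ & $\infty$ \\
\hline
\end{tabular}
\end{table}

\section{Consistency} \label{sec:consistency}

Fix a smoothness $\al>0$ and a confidence parameter $t\in[2,N]$. With $\ga$ as in \eqref{eq:gamma}, let
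$$
 \be=\min\{\al,\overline\nu\}, \qquad n=N/t, \qquad s_*=n^{1/p}, \qquad \omega=p(2\ga-1) .
$$
We have $\ga\le\al/p$. For $\al\le1/2$ we have $\omega=2\al-p$, while for $\al>1/2$
\begin{equation} \label{eq:theta}
 \omega=1-p+\theta(p-q), \qquad \theta=\min\{1,(2\al-1)/p\} .
\end{equation}
We define $\ell(n)=\log(en)$ if $q<p<1$ and $\al=(1+p)/2$, and $\ell(n)=1$ in all other cases.

The filters can be removed from the problem by means of the spectral projections
$$
 F_u=\one_{(1/u,\infty)}(T), \qquad D_u=F_u-F_{u/2}, \qquad \hE_s=\one_{[0,1/s]}(\hT) .
$$
Here $F_u$ has finite rank, and $F_u=0$ for $u\le1$.
Let $S$ have distribution function $(s/\tau)^{2\be}$ on $[0,\tau]$, and let $\eta$ be the law of $\min\{S,s_*\}$.
By the qualification,
$$
 r_\tau(\la)^2\lesssim\min\{1,(\tau\la)^{-2\be}\}=\PP(S\la\le1)\le\eta\{s:s\la\le1\} .
$$
Hence $\|r_\tau(\hT)f\|^2\lesssim\int\|\hE_sf\|^2d\eta(s)$, and \eqref{eq:res} gives
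\begin{equation} \label{eq:split}
 \Big\|f-\sum_{j\le\tau}\hT_jf\Big\|^2\lesssim\int\|(I-F_{s/2})f\|^2\,d\eta(s)+\int\|\hE_sF_{s/2}f\|^2\,d\eta(s) .
\end{equation}
The first term is a deterministic approximation error.
The second measures the leakage of low frequencies of $T$ into high frequencies of $\hT$.

\begin{prop}[Approximation error] \label{prop:approx}
For every $f\in T^\al\hh$,
$$
 \int\|(I-F_{s/2})f\|^2\,d\eta(s)\lesssim\|T^{-\al}f\|^2\big(\tau^{-2\be}+\one_{\{\tau>s_*\}}\,n^{-2\al/p}\big) .
$$
\end{prop}
\begin{proof}
The integral over $s<s_*$ is at most
$$
 \sum_i|\langle f,v_i\rangle|^2\,\PP(S\le2/\la_i)\le(2/\tau)^{2\be}\|T^{-\be}f\|^2\le(2/\tau)^{2\be}\|T^{-\al}f\|^2 .
$$
The point $s_*$ has positive mass only if $\tau>s_*$, and it contributes at most $(2/s_*)^{2\al}\|T^{-\al}f\|^2$.
\end{proof}

The leakage is bounded in three steps.
First we replace $\hR_s$ by $R_s$ on the range of a fixed operator, by an operator version of the median-of-means argument.

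\begin{prop}[Resolvent comparison] \label{prop:resolvent}
Let $B$ be a deterministic Hilbert-Schmidt operator on $\hh$.
For all $N\ge1$, $s>0$ and $t\ge2$ (here $t>N$ is allowed),
$$
 [\hR_s^{1/2}B]_t\lesssim(1+ts^p/N)^{\frac1{2p}}\,\|R_s^{1/2}B\|_{(t)} .
$$
\end{prop}
\begin{proof}
Let $B\ne0$. By Lemma \ref{lem:moments}, it suffices to show that, for each $y\ge t$,
\begin{equation} \label{eq:tail}
 \|\hR_s^{1/2}B\|\lesssim(1+ys^p/N)^{\frac1{2p}}\,\|R_s^{1/2}B\|_{(t)}
\end{equation}
with probability at least $1-e^{-y}$.
Let $m=\lceil C_1y\rceil$, where $C_1$ is a large absolute constant.
If $N<m$, then \eqref{eq:tail} follows from $\hR_s\preceq I\preceq(1+s)R_s$.

Otherwise, take $m$ disjoint blocks of $N'=\lfloor N/m\rfloor\ge N/(2m)$ samples.
Denote by $\hT^{(b)}$ and $\hR^{(b)}_s$ the empirical operators of block $b$, so that $\frac1m\sum_b\hT^{(b)}\preceq2\hT$.
Put
$$
 s'=\min\{s,(pN'/(8A))^{1/p}\}, \qquad a=\|R_{s'}^{1/2}B\|_{(t)} .
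$$
Since $R_{s'}\preceq(s/s')R_s$ and $s/s'\lesssim(1+ys^p/N)^{1/p}$, it is enough to prove $\|\hR_s^{1/2}B\|\le12a$.

Let $P_b$ be the spectral projection of $B^*\hR^{(b)}_{s'}B$ on $(16a^2,\infty)$.
Lemma \ref{lem:mean} gives $\E P_b\preceq B^*R_{s'}B/(4a^2)$,
whence $\|\E P_b\|\le1/4$ and $\tr\E P_b\le e^{2t}$.
Apply Lemma \ref{lem:bernstein} to $\sum_b(P_b-\E P_b)$, with $L=1$ and $v=m$.
With probability at least $1-e^{-y}$, this sum has norm at most $C_0(\sqrt{my}+y)\le m/4$.
On this event, $\overline P=\frac1m\sum_bP_b$ has norm at most $1/2$.

Given a unit vector $h$, let $h'=(I-\overline P)^{-1}h$ and $f_b=B(I-P_b)h'$.
Then $\|h'\|\le2$, and
$$
 Bh=\frac1m\sum_bf_b, \qquad \langle\hR^{(b)}_{s'}f_b,f_b\rangle\le64a^2 .
$$
By the Cauchy-Schwarz inequality, for every $w\in\hh$,
$$
 |\langle Bh,w\rangle|^2\le\frac{64a^2}{m}\sum_b\langle(I+s'\hT^{(b)})w,w\rangle\le128a^2\langle(I+s\hT)w,w\rangle .
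$$
Taking $w=\hR_sBh$ gives $\|\hR_s^{1/2}Bh\|^2\le128a^2$.
\end{proof}

Next we apply this comparison to the fluctuation $T-\hT$. The estimate involves the increasing function
$$
 \phi(z)=\min\{1,z\}\,\big(1+t^{-1}\log_+z\big)^{2+1/p} .
$$

\begin{prop}[Fluctuation] \label{prop:fluct}
Let $1\le u\le s\le s_*$, and let $V$ be a deterministic finite rank operator with
\begin{equation} \label{eq:V}
 \|T^{1/2}V\|\le1, \qquad \sup_x\|V^*K_x\|^2\le2Au^p .
\end{equation}
Then, with $z=\min\{u^ps^{q-p},\rank V\}$,
$$
 [\hR_s^{1/2}(T-\hT)V]_t^2\lesssim n^{-1}s^{p-1}\phi(z) .
$$
Condition \eqref{eq:V} holds for $V=T^{-1/2}F_uU$ whenever $\|U\|\le1$.
\end{prop}
\begin{proof}
The last assertion follows from $\|T^{-1/2}F_uK_x\|^2\le2uk_u(x)$ and \eqref{eq:cap}.

Let $V\ne0$ and $t'=t+\log_+z$.
Partition $\{1,\dots,N\}$ into sets $J_1,J_2$ of size at least $N/3$, and write
$$
 (T-\hT)V=B_1+B_2, \qquad B_b=\frac1N\sum_{i\in J_b}(T-K_{x_i}\otimes K_{x_i})V .
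$$
We treat $B_1$, the other term being analogous.
The empirical resolvent $\hR_s^{(2)}$ of the samples in $J_2$ is independent of $B_1$, and $\hR_s\preceq3\hR_s^{(2)}$.
We apply Proposition \ref{prop:resolvent} conditionally on $B_1$, with exponent $t'$. Since $s^p\le N/t$, we obtain
\begin{equation} \label{eq:decouple}
 [\hR_s^{1/2}B_1]_t\le[\hR_s^{1/2}B_1]_{t'}\lesssim(t'/t)^{\frac1{2p}}\big[\|Z\|_{(t')}\big]_{t'}, \qquad Z=R_s^{1/2}B_1 .
\end{equation}
Now $-NZ$ is a sum of at most $N$ independent centered copies of $\xi=R_s^{1/2}K_x\otimes V^*K_x$, with $x\sim\rho$.
By \eqref{eq:cap} and \eqref{eq:V},
\begin{gather*}
 \|\xi\|_\HS^2\le2A^2s^{p-1}u^p, \qquad \E\xi^*\xi\preceq As^{p-1}V^*TV, \qquad \E\xi\xi^*\preceq2Au^pR_sT\preceq2As^{p-1}I, \\
 \E\|\xi\|_\HS^2\le\min\{2A^2u^ps^{q-1},As^{p-1}\rank V\}\le2A^2s^{p-1}z .
\end{gather*}
Set $v=2A^2s^{p-1}\min\{1,z\}/N$. As the norm of a positive operator is at most its trace,
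$$
 \|\E ZZ^*\|\le v, \qquad \|\E Z^*Z\|\le v, \qquad \E\|Z\|_\HS^2\le e^{2t'}v .
$$
Moreover, $u^p\le\min\{1,z\}s^p\le\min\{1,z\}N/t$,
so each summand of $Z$ has Hilbert-Schmidt norm at most $L=2\sqrt{v/t}$.

We use Lemma \ref{lem:bernstein} twice: for the operator $Z$,
and for $Z$ regarded as a vector in the space of Hilbert-Schmidt operators, with variance bound $e^{2t'}v$.
For every $y\ge t'$, this gives $\|Z\|_{(t')}\lesssim\sqrt{vy}+Ly$ with probability at least $1-2e^{-y}$.
By Lemma \ref{lem:moments}, $[\|Z\|_{(t')}]_{t'}^2\lesssim vt\,(t'/t)^2$.
Inserting this in \eqref{eq:decouple} proves the claim.
\end{proof}

The three regimes of \eqref{eq:gamma} arise when Proposition \ref{prop:fluct} is summed over frequencies.

\begin{prop}[Leakage error] \label{prop:leak}
Let $W$ be a deterministic orthogonal projection.
Suppose that $\rank W=1$, or $\al>1/2$, or $t\ge\log N$.
Then, for $2\le s\le s_*$,
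$$
 [\hE_sF_{s/2}T^\al W]_t^2\lesssim\ell(n)\,n^{-1}s^{-\omega} .
$$
\end{prop}
\begin{proof}
We use the classical series solution of Sylvester's equation \cite[Chapter VII]{Bhatia}.
If $\la_i>2/s$, the identity $(\la_i-\hT)\hE_sv_i=\hE_s(T-\hT)v_i$ can be inverted by a Neumann series. This gives
$$
 \hE_sF_{s/2}T^\al W=\sum_{m\ge0}2^{-m}(s\hT)^m\hE_s(T-\hT)T^{\al-1}F_{s/2}U_m, \qquad U_m=(sT/2)^{-m}F_{s/2}W .
$$
We have $\|(s\hT)^m\hE_s\|\le1$, $\|U_m\|\le1$ and $\hE_s\preceq2\hR_s$.
Setting $Y=\hR_s^{1/2}(T-\hT)$, it therefore suffices to prove
\begin{equation} \label{eq:goal}
 [YT^{\al-1}F_{s/2}U]_t^2\lesssim\ell(n)\,n^{-1}s^{-\omega}
\end{equation}
for every deterministic contraction $U$ with $\rank U\le\rank W$.

Suppose $\al\le1/2$. Then $T^{\al-1}F_{s/2}U=s^{1/2-\al}T^{-1/2}F_sU'$ for a contraction $U'$ of rank at most $\rank W$.
We apply Proposition \ref{prop:fluct} with $u=s$.
Since $z\le\min\{N,\rank W\}$, our hypothesis gives $\log_+z\le t$, so $\phi(z)\lesssim1$.
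The resulting bound is $n^{-1}s^{p-2\al}$, as required.

Suppose $\al>1/2$, and let $u$ range over the numbers $2,4,8,\dots$ not exceeding $s$.
The projections $D_u$ are mutually orthogonal and their sum dominates $F_{s/2}$. Hence
$$
 \|YT^{\al-1}F_{s/2}U\|^2\le\sum_u\|YT^{\al-1}D_u\|^2 .
$$
Each $T^{\al-1}D_u$ equals $(2/u)^{\al-1/2}T^{-1/2}F_uU'$ for a contraction $U'$.
With $u_0=s^{1-q/p}\ge1$, Minkowski's inequality in $L^{t/2}$ and Proposition \ref{prop:fluct}
bound the left side of \eqref{eq:goal} by a constant times
$$
 \frac{s^{p-1}}{n}\Big(u_0^{-p}\sum_{u\le u_0}u^{1+p-2\al}+\sum_{u>u_0}u^{1-2\al}\big(1+\log(u/u_0)\big)^{2+1/p}\Big) .
$$
The second sum is $\lesssim u_0^{1-2\al}\le u_0^{-p\theta}$.
The first term in the bracket is $\lesssim u_0^{-p\theta}$, with an additional factor $\log(eu_0)$ if $2\al=1+p$.
By \eqref{eq:theta}, $s^{p-1}u_0^{-p\theta}=s^{-\omega}$.
As $u_0=1$ for $q=p$, this proves \eqref{eq:goal} unless $\al=p=1$.
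In that case $V=F_{s/2}U$ satisfies \eqref{eq:V} with $u=1$,
and Proposition \ref{prop:fluct} directly gives the bound $n^{-1}s^{q-1}=n^{-1}s^{-\omega}$.
\end{proof}

Combining the two errors gives the main result.

\begin{thm} \label{thm:main}
Assume \eqref{eq:cap}, and let the filters have qualification $\overline\nu>0$.
Let $\al>0$, $\be=\min\{\al,\overline\nu\}$, $2\le t\le N$, $n=N/t$ and $\tau\ge1$.
For every $f\in T^\al\hh$, with probability at least $1-e^{-t}$,
\begin{equation} \label{eq:main}
 \Big\|f-\frac1N\sum_{j\le\tau}\sum_{i=1}^N\langle f,\hpsi_{j,x_i}\rangle\hpsi_{j,x_i}\Big\|
 \lesssim\|T^{-\al}f\|\Big(\tau^{-\be}+\sqrt{\frac{\ell(n)}{n}}\,\min\{\tau^p,n\}^{\frac12-\ga}\Big) .
\end{equation}
In particular, with probability at least $1-e^{-t}$,
\begin{equation} \label{eq:rate}
 \Big\|f-\sum_{j\le\tau}\hT_jf\Big\|\lesssim\|T^{-\al}f\|\sqrt{\ell(n)}\,\Big(\frac tN\Big)^{\ga}
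 \qquad\text{for all } \tau\ge n^{\max\{1/p,\,\ga/\be\}} .
\end{equation}
If $\al>1/2$ or $t\ge\log N$, the events can be chosen independently of $f$.
\end{thm}
\begin{proof}
Take $W=I$ if $\al>1/2$ or $t\ge\log N$. Otherwise let $W$ be the projection onto the span of $T^{-\al}f$.
The second term of \eqref{eq:split} is at most $\|T^{-\al}f\|^2X$, where
$$
 X=\int_{s\ge2}\|\hE_sF_{s/2}T^\al W\|^2\,d\eta(s) .
$$
Let $\tau_*=\min\{\tau,s_*\}$. By Minkowski's inequality and Proposition \ref{prop:leak},
$$
 [X]_{t/2}\lesssim\frac{\ell(n)}{n}\Big(\tau_*^{-\omega}+\tau^{-2\be}\int_1^{\tau_*}s^{2\be-\omega-1}ds\Big) .
$$
If $\omega<2\be$, the last term in the bracket is $\lesssim\tau_*^{-\omega}$.
Otherwise it is $\lesssim\tau^{-2\be}\log(en)$, and $\ell(n)\log(en)\lesssim n$.
In both cases,
$$
 [X]_{t/2}\lesssim\tau^{-2\be}+\ell(n)\,n^{-1}\tau_*^{-\omega} .
$$
By Markov's inequality, $X\le e^2[X]_{t/2}$ with probability at least $1-e^{-t}$, and this event depends on $f$ only through $W$.
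The first term of \eqref{eq:split} obeys the same bound by Proposition \ref{prop:approx},
because $n^{-2\al/p}\le n^{-2\ga}=n^{-1}s_*^{-\omega}$.
Since $\tau_*^{-\omega}=\min\{\tau^p,n\}^{1-2\ga}$, we obtain \eqref{eq:main}.
For \eqref{eq:rate}, apply \eqref{eq:main} at the smallest admissible $\tau$, and recall that $\|r_\tau(\hT)f\|$ decreases with $\tau$.
\end{proof}

Since $p\ga\le\min\{\al,1\}$, any resolution $\tau\ge N^{1/p}$ is admissible in \eqref{eq:rate} for all the filters of Table \ref{tab:g}.
No knowledge of $\al$ or $q$ is needed.
Letting $\tau\to\infty$, the bound also holds for the kernel interpolant, which is the projection of $f$ onto $\hhh_N$.
Table \ref{tab:rates} collects the rates at fixed confidence.

\begin{table}[H]
\caption{} \vspace{-10pt}
\label{tab:rates}
\centering
\small
\ra{1.6}
\begin{tabular}{l l l}
smoothness & one signal & all signals at once \\
\hline
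$\al\le\frac12$ & $N^{-\al/p}$ & $(N/\log N)^{-\al/p}$ \\
$\frac12<\al<\frac{1+p}2$ & $N^{-\frac1{2p}-(\al-\frac12)\frac{p-q}{p^2}}$ & same \\
$\al=\frac{1+p}2$ and $q<p<1$ & $N^{-\frac{1+p-q}{2p}}\sqrt{\log N}$ & same \\
$\al\ge\frac{1+p}2$, all other cases & $N^{-\frac{1+p-q}{2p}}$ & same \\
\hline
\end{tabular}
\end{table}

\section{Consistency at all scales} \label{sec:scales}

The distance between the two frames is measured in \cite{MCW} by the sampling error $\|\sum_{j\le\tau}(T_j-\hT_j)f\|$,
which is bounded there by a multiple of $\tau N^{-1/2}$.
For smooth signals, Proposition \ref{prop:fluct} removes the dependence on $\tau$.
Let $\mathcal M$ be the set of $\Phi\in C^2[0,1]$ such that $|\Phi(\la)|$, $\la|\Phi'(\la)|$ and $\la^2|\Phi''(\la)|$ are at most $1$.

\begin{thm} \label{thm:scales}
Assume \eqref{eq:cap}, and let $2\le t\le N$ and $n=N/t$.
For every $f\in T^\al\hh$, with probability at least $1-e^{-t}$,
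$$
 \sup_{\Phi\in\mathcal M}\|(\Phi(\hT)-\Phi(T))f\|\lesssim\|T^{-\al}f\|\,n^{-\min\{\al/p,\,1/2\}} ,
$$
with an additional factor $\sqrt{\log(en)}$ if $\al=p/2$.
If $\al>p/2$ or $t\ge\log N$, the event can be chosen independently of $f$.
For the filters of Table \ref{tab:g}, the same bound holds for $\sup_\tau\|\sum_{j\le\tau}(T_j-\hT_j)f\|$.
\end{thm}
\begin{proof}
As in the theory of double operator integrals \cite{BS}, consider the divided difference
$$
 \Psi(\la,\zeta)=\frac{\Phi(\la)-\Phi(\zeta)}{\la-\zeta}=\int_0^1\Phi'(\zeta+y(\la-\zeta))\,dy .
$$
It satisfies $|\Psi|+\zeta|\partial_\zeta\Psi|\lesssim1/(\la+\zeta)$.
For $\zeta/2\le\la\le2\zeta$ this follows from the integral.
Otherwise it follows from $|\la-\zeta|\ge(\la+\zeta)/3$ and $\partial_\zeta\Psi=(\Psi-\Phi'(\zeta))/(\la-\zeta)$.

Let $u$ range over the numbers $2,4,8,\dots$ not exceeding $s_*$.
From the identity $(\Phi(\hT)-\Phi(T))v_i=\Psi(\hT,\la_i)(\hT-T)v_i$ we get
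$$
 (\Phi(\hT)-\Phi(T))D_u=\Psi(\hT,1/u)(\hT-T)D_u+\int_{1/u}^{2/u}\partial_\zeta\Psi(\hT,\zeta)(\hT-T)F_{1/\zeta}D_u\,d\zeta .
$$
Write $f=T^\al h$. Let $W_u=I$ if $\al>p/2$ or $t\ge\log N$, and otherwise let $W_u$ be the projection onto the span of $D_uh$.
With $Y_u=\hR_u^{1/2}(T-\hT)$, the bounds on $\Psi$ show that
$\|(\Phi(\hT)-\Phi(T))D_uf\|\lesssim\Delta_u\|D_uh\|$ for all $\Phi\in\mathcal M$, where
$$
 \Delta_u=u\|Y_uT^\al D_uW_u\|+u^2\int_{1/u}^{2/u}\|Y_uT^\al F_{1/\zeta}D_uW_u\|\,d\zeta .
$$
The operators to the right of $Y_u$ have the form $(2/u)^{\al+1/2}T^{-1/2}F_uU$ with $\|U\|\le1$.
Proposition \ref{prop:fluct} with $s=u$ thus gives
$$
 [\Delta_u]_t^2\lesssim n^{-1}u^{p-2\al}\,\phi(\min\{u^q,\rank W_u\}) .
$$
The last factor is always $\lesssim(1+\log u)^{2+1/p}$, and it is $\lesssim1$ if $\al\le p/2$.
Hence $\sum_u[\Delta_u]_t^2\lesssim n^{-\min\{2\al/p,1\}}$, with a factor $\log(en)$ if $\al=p/2$.
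The eigenvalues not covered by the $D_u$ are at most $2/s_*$, so
$$
 \sup_{\Phi\in\mathcal M}\|(\Phi(\hT)-\Phi(T))f\|\lesssim\|h\|\Big(\big(\textstyle\sum_u\Delta_u^2\big)^{1/2}+n^{-\al/p}\Big) .
$$
Minkowski's and Markov's inequalities give the stated bound.
Finally, differentiating twice shows that the residuals $r_\tau$ of each method in Table \ref{tab:g} lie in a fixed multiple of $\mathcal M$,
and the last claim follows from \eqref{eq:res}.
\end{proof}

The sampling error cannot in general decay faster than $N^{-1/2}$:
for Landweber filters and $\tau=1$ it equals $c\|(T-\hT)f\|$.
The faster rates of Theorem \ref{thm:main} are due to cancellation between the errors at different scales.

\section{Optimality} \label{sec:lower}

By a \emph{method} we mean a measurable map from the data $(x_i,f(x_i))_{i=1}^N$ to an element $\hf\in\hh$.
It may depend on $K,\al,p,q$, but not on $\rho$.
Reconstruction by Monte Carlo wavelets is a method, whatever the filters and the resolution.
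The next theorem shows that no entry of Table \ref{tab:rates} can be improved.

\begin{thm} \label{thm:lower}
Let $0<q\le p\le1$ and $\al>0$. There are $A,c>0$ such that the following statements hold for all large $N$.

\textnormal{(a)} There is a kernel $K$ such that, for every method,
some $\rho$ satisfying \eqref{eq:cap} and some $f$ with $\|T^{-\al}f\|\le1$ give
$$
 \PP\big(\|f-\hf\|\ge c\sqrt{\ell(N)}\,N^{-\ga}\big)\ge1/4 .
$$

\textnormal{(b)} There are $K$ and $\rho$ satisfying \eqref{eq:cap} such that, for every method, with probability at least $1/2$,
$$
 \sup_{\|T^{-\al}f\|\le1}\|f-\hf\|\ge c\,(N/\log N)^{-\al/p} .
$$
If $p<1$, the kernel does not depend on $N$.
\end{thm}
\begin{proof}
\emph{The kernel.}
Let $\xx=\{0,1\}^\N$, with uniform measure $\pi$.
A cell of level $l$ is a set $Q$ obtained by fixing the first $l$ digits.
Its Haar function $\chi_Q$ vanishes outside $Q$, and equals $1$ or $-1$ on $Q$ according as digit $l+1$ is $0$ or $1$.
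Let $O_l$ be the cell of level $l$ whose fixed digits are all $0$.
Put $d(l)=\lfloor l(1-q/p)\rfloor$, and let $\ff_l$ be the family of cells of level $l$ contained in $O_{d(l)}$.
Then $O_l\in\ff_l$ and $2^{lq/p}\le|\ff_l|\le2\cdot2^{lq/p}$.

Let $J\ge1$ be a level to be chosen, and let $d=d(J)<J$.
If $p<1$, set $\mu_l=\frac14(1-2^{1-1/p})2^{-l/p}$ for all $l\ge0$.
If $p=1$, set $\mu_l=2^{-l}/8$ for $l\in\{d-1,J\}$, $l\ge0$, and $\mu_l=0$ otherwise. Define
$$
 K(x,y)=\frac34+\sum_{l\ge0}2^l\mu_l\sum_{Q\in\ff_l}\chi_Q(x)\chi_Q(y) .
$$
As $\sum_l2^l\mu_l\le1/4$, the kernel is continuous and $1/2\le K\le1$.
The constant $1$ and the functions $\chi_Q$ with $Q\in\ff_l$ and $\mu_l>0$ form an orthogonal basis of $\hh$,
with $\|1\|^2=4/3$ and $\|\chi_Q\|^2=2^{-l}/\mu_l$.
They are eigenvectors of the integral operator $T_\pi$ of $\pi$, with eigenvalues $3/4$ and $\mu_l$.
Hence, for the measure $\pi$,
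\begin{align*}
 sk_s(x)&\le\min\{1,s\}+\sum_l2^l\min\{1,s\mu_l\}\le Cs^p, \\
 s\int k_s\,d\pi&\le\min\{1,s\}+2\sum_l2^{lq/p}\min\{1,s\mu_l\}\le Cs^q ,
\end{align*}
with $C=C(p,q)\ge1$. Indeed, the sums are geometric on both sides of $2^l=s^p$ if $p<1$, and they have at most two terms if $p=1$.
If $\rho$ has a density in $[1/2,3/2]$, then $\frac12T_\pi\preceq T\preceq\frac32T_\pi$, and \eqref{eq:cap} holds with $A=3C$.

\emph{Empty cells.}
Take $\rho=\pi$. For $Q\in\ff_J$, the two signals $f=\pm\mu_J^\al\chi_Q/\|\chi_Q\|$ satisfy $\|T^{-\al}f\|=1$.
If $Q$ contains no sample they produce the same data,
so any method has error at least $\mu_J^\al\gtrsim2^{-J\al/p}$ on one of them.
If $4N\le2^J<8N$, a fixed cell is empty with probability at least $3/4$. This proves (a) for $\al\le1/2$.

For (b), let $J$ be minimal with $2^J\ge4pN/(q\log N)$.
Each cell of level $J$ is empty with probability $(1-2^{-J})^N\ge N^{-q/(2p)}$,
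so the expected number of empty cells in $\ff_J$ tends to infinity.
These events are pairwise negatively correlated.
By Chebyshev's inequality, some cell of $\ff_J$ is empty with probability tending to $1$, which proves (b).

\emph{Smooth signals.}
It remains to prove (a) for $\al>1/2$. Let $4N\le2^J<8N$, and put
$$
 \qq=\ff_J\setminus\{O_J\}, \qquad d\rho=\Big(1+\frac12\sum_{Q\in\qq}\chi_Q\Big)d\pi .
$$
The cells of $\qq$ lie in $O_d$, each has $\rho$-measure $2^{-J}$, and $|\qq|\ge2^{J-d-1}$.
We claim that there is a real $f$ with $\|T^{-\al}f\|\le1$ such that
\begin{equation} \label{eq:coeff}
 a_Q^2:=\frac{\langle f,\chi_Q\rangle^2}{\|\chi_Q\|^2}\gtrsim\ell(N)\,2^{(1-\theta)d}\,2^{-J}\mu_J \qquad \text{for all } Q\in\qq .
\end{equation}
We use the identity $\langle Tg,\chi_Q\rangle=\int g\chi_Q\,d\rho$ for $g\in\hh$.

If $1/2<\al\le1$, let
$$
 g=1+\sum_{l<d}2^l\mu_l^{2\al-1}\chi_{O_l}, \qquad \Gamma=1+\sum_{l<d}2^l\mu_l^{2\al-1}, \qquad f=\frac{Tg}{\sqrt{2\Gamma}} .
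$$
Since $0\le2-2\al<1$, the L\"owner-Heinz inequality gives
$$
 \|T^{1-\al}g\|^2\le\frac32\|T_\pi^{1-\al}g\|^2=\frac32\Big((4/3)^{2\al-1}+\sum_{l<d}2^l\mu_l^{2\al-1}\Big)\le2\Gamma ,
$$
so $\|T^{-\al}f\|\le1$.
As $g=\Gamma$ on $O_d$, we have $\int g\chi_Q\,d\rho=2^{-J-1}\Gamma$, and thus $a_Q^2=\Gamma2^{-J}\mu_J/8$.
Keeping only the first and the last term of $\Gamma$ shows that $\Gamma\gtrsim2^{(1-\theta)d}$.
If $q<p<1$ and $2\al=1+p$, all the terms of the sum are equal, and $\Gamma\gtrsim1+d\gtrsim\log(eN)$.
This proves \eqref{eq:coeff} for $\al\le1$.

If $\al>1$, then $\theta=\ell(N)=1$. Let $m=\lceil\al\rceil$, $g=T^{m-1}1$ and $f=Tg/2$, so that $\|T^{-\al}f\|\le1$.
From $1/2\le K\le1$ we get $b/2\le g\le b$, where $b=\int T^{m-2}1\,d\rho\ge2^{2-m}$.
Hence $\int g\chi_Q\,d\rho\ge2^{-J-1}(\frac34b-\frac12b)$, and \eqref{eq:coeff} follows again.

\emph{Randomization.}
For $Q\in\qq$, let $\sigma_Q$ flip digit $J+1$ of the points of $Q$, and fix all other points.
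It changes the sign of $\chi_Q$, permutes the Haar functions of each finer level inside $Q$, and fixes the others.
Since $Q\ne O_J$, the cell $Q$ is contained in or disjoint from each $O_l$.
Thus $\sigma_Q$ preserves every $\ff_l$, and therefore $K$.
Let $\sigma$ be the product of the $\sigma_Q$ over a uniformly random subset of $\qq$.
Composition with the involution $\sigma$ is unitary on $\hh$,
so the image measure $\sigma_*\rho$ and the signal $f\circ\sigma$ satisfy the same assumptions as $\rho$ and $f$.

The data for this pair can be realized as $(\sigma(y_i),f(y_i))_{i=1}^N$, with $y_i\sim\rho$ independent of each other and of $\sigma$.
Each cell of $\qq$ contains some $y_i$ with probability at most $1/4$.
So, with probability at least $1/2$, at least half of the cells are empty.
Condition on such points $y_i$ and on the flips of the occupied cells.
The data, and hence $\hf$, are now fixed.
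The coefficients of $f\circ\sigma$ along $\chi_Q/\|\chi_Q\|$, for empty $Q\in\qq$, are independent and uniform on $\{\pm|a_Q|\}$.
Each differs from the corresponding coefficient of $\hf$ by at least $|a_Q|$ with probability at least $1/2$.
With conditional probability at least $1/2$, this happens for at least half of the empty cells.
Altogether, with probability at least $1/4$,
$$
 \|f\circ\sigma-\hf\|^2\ge\frac{|\qq|}{4}\min_{Q\in\qq}a_Q^2\gtrsim\ell(N)\,2^{-\theta d}\mu_J
 \gtrsim\ell(N)\,N^{-\theta(1-q/p)-1/p}=\ell(N)\,N^{-2\ga} .
$$
The same then holds for at least one fixed $\sigma$.
\end{proof}

\section*{Lemmata}

The first lemma is proved by adding one sample at a time.
Sollich \cite{Sollich} used this recursion to approximate learning curves,
and concavity of the update is the basis of the analysis of randomly pivoted Cholesky in \cite{CETW}.

\begin{lem} \label{lem:mean}
Assume \eqref{eq:cap}. If $s>0$ and $N\ge8As^p/p$, then $\E\hR_s\preceq4R_s$.
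\end{lem}
\begin{proof}
Let $\eps=N/(4s)$ and $M_i=(I+\eps^{-1}\sum_{l\le i}K_{x_l}\otimes K_{x_l})^{-1}$, so that $M_0=I$ and $M_N=\hR_{4s}$.
Let $w(u)=\eps+2A(1+u)^{p-1}$. By \eqref{eq:cap} and $k_u\le1$, we have $\eps+k_u(x)\le w(u)$ for all $x$ and $u\ge0$.
Define $s_0=0$ and $s_{i+1}=s_i+1/w(s_i)$. We show by induction that $\E M_i\preceq R_{s_i}$.

For a positive invertible $M$, the Sherman-Morrison formula gives
\begin{align*}
 \langle(M^{-1}+\eps^{-1}K_x\otimes K_x)^{-1}f,f\rangle
 &=\langle Mf,f\rangle-\frac{|\langle Mf,K_x\rangle|^2}{\eps+\langle MK_x,K_x\rangle} \\
 &=\min_{c\in\C}\big\{\langle M(f-cK_x),f-cK_x\rangle+\eps|c|^2\big\} .
\end{align*}
Use this with $M=M_i$ and $x=x_{i+1}$, inserting the value of $c$ that is optimal for $R_{s_i}$.
Since $M_i$ is independent of $x_{i+1}$, the induction hypothesis yields
$$
 \E\langle M_{i+1}f,f\rangle\le\langle R_{s_i}f,f\rangle-\int_\xx\frac{|\langle R_{s_i}f,K_x\rangle|^2}{\eps+k_{s_i}(x)}\,d\rho(x) .
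$$
Therefore $\E M_{i+1}\preceq R_{s_i}(I-TR_{s_i}/w(s_i))\preceq R_{s_{i+1}}$, because $1-y\le1/(1+y)$ for $y\ge0$.

Now $s_{i+1}-s_i\le1+s_i$, so $w\ge w(s_i)/2$ on $[s_i,s_{i+1}]$. It follows that
$$
 \int_0^{s_N}w\ge\frac N2\ge\eps s+\frac{2As^p}{p}\ge\int_0^sw .
$$
Hence $s_N\ge s$ and $\E\hR_{4s}\preceq R_s$. We conclude by $\hR_s\preceq4\hR_{4s}$.
\end{proof}

\begin{lem} \label{lem:bernstein}
Let $Z$ be a finite sum of independent centered Hilbert-Schmidt operators between separable Hilbert spaces,
each of operator norm at most $L$. Let $y\ge1$, and suppose
$$
 \|\E ZZ^*\|\le v, \qquad \|\E Z^*Z\|\le v, \qquad \E\|Z\|_\HS^2\le e^{2y}v .
$$
Then $\|Z\|\le C_0(\sqrt{vy}+Ly)$ with probability at least $1-e^{-y}$, where $C_0$ is an absolute constant.
This includes random vectors, viewed as operators defined on $\C$.
\end{lem}
\begin{proof}
For matrices, \cite[Theorem 7.3.1]{Tropp} states the following.
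If $V_1\succeq\E ZZ^*$, $V_2\succeq\E Z^*Z$ and $v=\max\{\|V_1\|,\|V_2\|\}$, then
$$
 \PP(\|Z\|\ge a)\le\frac{4(\tr V_1+\tr V_2)}{v}\exp\Big(-\frac{a^2/2}{v+La/3}\Big) \qquad \text{for } a\ge\sqrt v+L/3 .
$$
Take $V_2=\E Z^*Z$, and obtain $V_1$ by raising the top eigenvalue of $\E ZZ^*$ to $v$.
The prefactor is then at most $12e^{2y}$, which gives the claim.
In general, compress $Z$ to increasing finite-dimensional subspaces with dense union.
The hypotheses are preserved, and the norms of the compressions increase to $\|Z\|$.
\end{proof}

\begin{lem} \label{lem:moments}
Let $t\ge1$, $a,b>0$, and let $Y\ge0$ satisfy $\PP(Y>a(y/t)^b)\le2e^{-y}$ for all $y\ge t$.
Then $[Y]_t\le C_b\,a$, where $C_b$ depends only on $b$.
\end{lem}
\begin{proof}
Using $y=t,2t,3t,\dots$, we get
\[
 \E(Y/a)^t\le1+2\sum_{m\ge1}\big((m+1)^be^{-m}\big)^t\le\Big(1+2\sum_{m\ge1}(m+1)^be^{-m}\Big)^t . \qedhere
\]
\end{proof}

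\end{document}
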